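\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,upgreek}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\op}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\artanh}{artanh}

\title{Sharp Limits on Gap-Increasing Policy Evaluation\\ with Linear Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a lookup table, the policy evaluation algorithm GRAPE can enlarge action gaps and reduce noise by arbitrarily large factors. We determine how much of this is compatible with convergence under linear function approximation and on-policy data. We first find GRAPE's exact worst-case convergence rate, which can exceed one. We then prove two lower bounds for all model-free linear regression targets that share GRAPE's fixed point and converge for all features. First, we compute the largest gap factor available from $n$ steps of lookahead. It tends to $n+1$ as the discount factor tends to one. Second, we show that a large gap forces a noisy target. At long horizons and without a learning rate, the variance due to reward noise can be reduced by a factor of at most $9\uppi^2/8\approx11.1$, however large the gap or the lookahead. This constant is sharp. Hyperbolically decaying traces approach it, whereas GRAPE's geometric traces approach $8$.
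\end{abstract}

\section{INTRODUCTION}
A critic in reinforcement learning must resolve small differences between actions from noisy data. For this purpose, \citet{kozuno2019grape} introduced GRAPE, which adds $\alpha$ times the current advantage to a multi-step target. In the tabular case, they proved that it converges for every $\alpha<1$, that it enlarges action gaps by the factor $1/(1-\alpha)$, and that it averages past errors. The averaging multiplies the variance of independent errors by $(1-\alpha)/(1+\alpha)$, which is $1/199$ for $\alpha=0.99$.

One motivation they give for large gaps is function approximation, and they run GRAPE with neural networks. Their analysis, however, takes the approximation errors as given and does not say whether they stay bounded. The most favorable standard setting for this question is linear approximation with on-policy data, in which TD($\lambda$) converges for all features \citep{tsitsiklis1997}. How large a gap, and how much noise-tolerance, can be had without losing that guarantee?

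We answer both questions with matching upper and lower bounds. Section~\ref{sec:example} shows that GRAPE can diverge on a two-state example. Theorem~\ref{thm:rate} gives the exact threshold on $\alpha$ for every average of multi-step returns. Theorems~\ref{thm:depth} and~\ref{thm:noise}, our main results, show how far any redesign of the target can go. At long horizons, a gap factor $\kappa$ requires about $\kappa$ steps of lookahead. It also requires a target whose variance is proportional to $\kappa$, which cancels all but a constant factor of the gain from averaging.

The results rest on one observation. Along a trajectory, the advantage part of a function cannot be predicted from earlier values of that function. Stability therefore becomes a question about linear prediction of stationary sequences.

\section{PRELIMINARIES}
We fix a discount factor $\gamma\in(0,1)$ and a coefficient $\alpha\in[0,1)$, and call $\kappa:=1/(1-\alpha)$ the \emph{gap factor}. An \emph{instance} consists of a Markov decision process (MDP) with finite state and action sets $\set{X},\set{A}$, a policy $\pi$, a stationary state-action distribution $d$ with full support, and a linear space $\set{F}$ of functions on $\set{X}\times\set{A}$. Expectations refer to the stationary trajectory $(x_t,a_t,r_t)$ under $\pi$.

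We use the inner product $\langle f,g\rangle:=\sum_{x,a}d(x,a)\overline{f(x,a)}g(x,a)$, its norm $\|\cdot\|$, and the orthogonal projection $\op{\Pi}$ onto $\set{F}$. Let
\[
(\op{\pi}\Psi)(x,a):=\sum_{a'}\pi(a'|x)\Psi(x,a'),\qquad
(\op{P^\pi}\Psi)(x,a):=\E[\Psi(x_1,a_1)\mid x_0=x,a_0=a],
\]
and let $\op{T^\pi}\Psi:=r+\gamma\op{P^\pi}\Psi$, where $r$ is the expected reward. Both $\op{\pi}$ and $\op{C}:=\op{I}-\op{\pi}$ are orthogonal projections, $\|\op{P^\pi}\|\le1$, and $\op{P^\pi}\op{C}=0$. As usual, $Q^\pi$ is the fixed point of $\op{T^\pi}$, $V^\pi:=\op{\pi}Q^\pi$, and $A^\pi:=\op{C}Q^\pi$.

The upright $\uppi$ is the number $3.14\ldots$. We write $\oint f:=\frac1{2\uppi}\int_0^{2\uppi}f\,d\theta$, where functions of $z$ are evaluated at $z=e^{i\theta}$.

\subsection{FITTED GRAPE}
A \emph{mixture} is a probability distribution $w$ on $\{1,2,\ldots\}$. It defines the iteration
\begin{equation}\label{eq:mixture}
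\Psi_{K+1}:=\op{\Pi}\Big(\sum_{k\ge1}w_k(\op{T^\pi})^k\Psi_K+\alpha\op{C}\Psi_K\Big).
\end{equation}
On-policy GRAPE with least-squares fitting is the case $w_k=(1-\lambda)\lambda^{k-1}$, where $\lambda\in[0,1)$. Without $\op{\Pi}$, the fixed point is
\[
\Psi^\star:=V^\pi+\kappa A^\pi .
\]
The linear part of \eqref{eq:mixture} is $\op{\Pi}\op{L}$, where
\[
\op{L}:=h(\op{P^\pi})+\alpha\op{C},\qquad h(z):=\sum_{k\ge1}w_k\gamma^kz^k .
\]

\subsection{TARGET RULES AND THEIR NOISE}
Our lower bounds cover a much larger class. A \emph{rule of depth $n$} regresses $\Psi(x_0,a_0)$ on a target
\[
Y=\sum_{t=0}^{n-1}m_t(\tau)\,r_t+\ell_\tau(\Psi),\qquad \tau:=(x_0,a_0,\ldots,x_n,a_n).
\]
The real numbers $m_t(\tau)$ and the linear functional $\ell_\tau$ may depend in any way on $\tau,\set{X},\set{A},\pi,\gamma$ and $\alpha$. They may not depend on the transition kernel, the rewards, or $\set{F}$. The rule's iteration is
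\[
\Psi_{K+1}:=\op{\Pi}\op{Y}\Psi_K,\qquad(\op{Y}\Psi)(x,a):=\E[Y\mid x_0=x,a_0=a],
\]
and we require $\op{Y}\Psi^\star=\Psi^\star$ on every instance. This allows negative weights, trajectory-dependent traces, control variates and learning rates.

A mixture supported on $\{1,\ldots,n\}$ is a rule of depth $n$ with $m_t=\gamma^t\sum_{k>t}w_k$. We also count mixtures with infinite support as rules, of depth $n=\infty$. A rule is \emph{stable} if, on every instance, the linear part of its iteration has spectral radius less than one. It is \emph{undamped} if $m_0\equiv1$, that is, if it has no learning rate. Every mixture is undamped.

For an undamped rule, define
\[
\nu:=\sup_{\text{instances}}\E\sum_t m_t(\tau)^2,\qquad
\set{N}:=\nu\,\frac{1-\alpha}{1+\alpha}.
\]
Adding independent unit-variance noise to each reward adds $\E\sum_tm_t(\tau)^2$ to the variance of the target. The error bound of \citet[Theorem~3]{kozuno2019grape} depends on the update errors $\varepsilon_k$ through the averages $\sum_l\alpha^l\varepsilon_{k-l}/\sum_l\alpha^l$. For independent errors of variance $\nu$, the variance of these averages tends to $\set{N}$. We call $\set{N}$ the \emph{net noise}. It equals $1$ for phased TD($0$). For one-step GRAPE it equals $(1-\alpha)/(1+\alpha)$, which is arbitrarily small.

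\section{ON-POLICY DIVERGENCE OF GRAPE}\label{sec:example}
Let states and actions be $\pm1$, let action $a$ move state $x$ to $ax$, and let $\pi(+1|x)=3/4$. Take zero rewards and the single feature $\phi(x,a)=ax$. The solution $\Psi^\star=0$ is representable.

We have $\|\phi\|=1$, $\op{P^\pi}\phi=\phi/2$ and $\|\op{C}\phi\|^2=3/4$. With $\lambda=0$, each iteration therefore multiplies the weight of $\phi$ by
\[
\langle\phi,\op{L}\phi\rangle=\gamma/2+3\alpha/4 .
\]
For $\alpha=\gamma=0.99$ this is $1.2375$. A learning rate $\eta>0$ changes it to $1+0.2375\eta$, so the iteration still diverges.

\section{LIMITS OF GAP-INCREASING TARGETS}
We now locate the boundary of this phenomenon, first for a given mixture and then over all rules. The proofs are in the appendices. The upper bounds come from the following form of the Kolmogorov--Szeg\H{o} prediction inequality.

\begin{lemma}\label{lem:prediction}
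Let $q(\theta)=q_0+\re\sum_{k\ge1}q_ke^{ik\theta}$ be strictly positive, with $q_0$ real and $\sum_k|q_k|<\infty$. On every instance, every complex-valued $\Psi$ satisfies
\[
q_0\|\Psi\|^2+\re\sum_{k\ge1}q_k\langle\Psi,(\op{P^\pi})^k\Psi\rangle\ \ge\ \exp\Big(\oint\log q\Big)\|\op{C}\Psi\|^2 .
\]
\end{lemma}

\subsection{CONVERGENCE}
\begin{theorem}\label{thm:rate}
For a mixture $w$ and $\rho>h(1)$, let $M(\rho):=\exp\oint\log(\rho-\re h)$. The supremum over instances of the spectral radius of $\op{\Pi}\op{L}$ is
\[
\rho^*:=\inf\{\rho>h(1):M(\rho)>\alpha\}.
\]
Moreover, $\|(\op{\Pi}\op{L})^K\Psi\|\le2(\rho^*)^K\|\Psi\|$ for all $\Psi\in\set{F}$ and $K\ge0$. In particular, the mixture is stable if $\alpha<M(1)$, and it diverges on some instance if $\alpha>M(1)$. For GRAPE,
\begin{equation}\label{eq:grape threshold}
M(1)=\frac{1+\gamma^2\lambda+\sqrt{(1-\gamma^2)(1-\gamma^2\lambda^2)}}{2}.
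\end{equation}
\end{theorem}

For $\lambda=0$ and $\alpha\ge\gamma/2$, the theorem gives $\rho^*=\alpha+\gamma^2/(4\alpha)$, in place of the tabular rate $\max\{\alpha,\gamma\}$. At $\gamma=0.99$, the threshold \eqref{eq:grape threshold} is about $0.571$ for $\lambda=0$ and $0.935$ for $\lambda=0.8$. As $\gamma\to1$, the critical gap factor tends to $2/(1-\lambda)$.

\begin{remark}
Lookahead alone is not enough. The plain $n$-step return has $M(1)=(1+\sqrt{1-\gamma^{2n}})/2$. For every fixed $n$, its critical gap factor tends to $2$ as $\gamma\to1$.
\end{remark}

\subsection{LOWER BOUND ON LOOKAHEAD}
For a real summable sequence $b=(b_0,b_1,\ldots)$, put
\[
R_t(b):=\sum_{j\ge0}b_jb_{j+t},\qquad D_t(b):=R_t(b)-\gamma R_{t+1}(b)\qquad(t\ge0).
\]
Finite sequences are padded with zeros. The next lemma reduces an arbitrary rule to a sequence of numbers.

\begin{lemma}\label{lem:reduction}
Consider a stable rule of depth $n$, and let $p\ge1$. There are real numbers $(\bar m_t)_{0\le t<n}$ with $\bar m_0>0$ such that
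\begin{equation}\label{eq:necessary}
\alpha\bar m_0b_0^2<\sum_{t<n}\bar m_tD_t(b)\qquad\text{for all nonzero }b\in\R^{p+1}.
\end{equation}
If the rule is undamped, then $\bar m_0=1$ and $\sum_t\bar m_t^2\le\nu$.
\end{lemma}

Define $v\in\R^n$ and $N\in\R^{n\times n}$ by $v_i:=\gamma^{-i}$ and $N_{ij}:=\gamma^{-i-j}-\gamma^{-|i-j|}$ for $1\le i,j\le n$. With $\|N\|_2$ the spectral norm, let
\begin{equation}\label{eq:kappa}
\kappa_n:=1+\min_{0<s<1/\|N\|_2}\Big\{\frac1s+v^\top(I-sN)^{-1}v\Big\}.
\end{equation}

\begin{theorem}\label{thm:depth}
If $\kappa>\kappa_n$, no rule of depth $n$ is stable. There is a mixture supported on $\{1,\ldots,n\}$ that is stable for every $\kappa<\kappa_n$. With $S_n:=\sum_{i=1}^n\gamma^{-2i}$,
\[
1+S_n\le\kappa_n\le1+\big(\sqrt{S_n}+\sqrt{S_n-n}\big)^2 .
\]
As $\gamma\to1$, we have $\kappa_n\to n+1$, and the weights of this mixture tend to $w_k=2k/(n(n+1))$.
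\end{theorem}

Gap-increasing operators are often motivated by control at a small time step $\Delta t$, where $1-\gamma$ and the action gaps are both of order $\Delta t$ \citep{baird1999}. Restoring gaps of order one needs $\kappa$ of order $1/\Delta t$. Since $\kappa_n\le1+4n\gamma^{-2n}$, a stable rule then needs $n=\Omega(1/\Delta t)$. It must look ahead for a fixed amount of physical time.

\subsection{LOWER BOUND ON NOISE}
We now allow any depth. Let $\zeta:=(1-\gamma)/(1-\alpha)$ be the ratio of the gap factor to the horizon.

\begin{theorem}\label{thm:noise}
Every stable undamped rule satisfies
\begin{equation}\label{eq:noise}
\set{N}\ \ge\ \max\Big\{\frac{8}{9\uppi^2}\big(1-2\zeta^{2/3}\big),\ \frac1{32+8\zeta}\Big\}.
\end{equation}
Conversely, as $\alpha\to1$, there are mixtures, depending only on $\alpha$, that are stable for every $\gamma$ and satisfy $\set{N}\le8/(9\uppi^2)+o(1)$ uniformly in $\gamma$.
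\end{theorem}

The optimal net noise thus tends to $8/(9\uppi^2)$ when $\alpha\to1$ and $\zeta\to0$. Each of the mixtures in the converse has a trace $\sum_{k>t}w_k$ that decays like $1/t$.

The second term of \eqref{eq:noise} has the right order for large $\zeta$. Indeed, GRAPE with $\lambda$ close enough to $1$ is stable and has $\set{N}\le1/\zeta$. Large $\zeta$ has a cost, however, because the tabular rate is then $\alpha>\gamma$. Throughout the range $\alpha\le\gamma$, a stable undamped rule reduces the variance by a factor of at most $40$.

GRAPE itself is within a modest constant of the optimum. For $\alpha\ge1/2$ and $\gamma\to1$, its critical $\lambda$ tends to $2\alpha-1$ by \eqref{eq:grape threshold}. Since $\nu=1/(1-\gamma^2\lambda^2)$, its best stable net noise tends to $1/(4\alpha(1+\alpha))$, which decreases to $1/8$. At $\alpha=\gamma=0.99$, stability needs $\lambda>0.951$. Then $\nu>8.8$, and the $199$-fold reduction falls below $23$-fold.

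\begin{remark}\label{rem:scope}
The lower bounds concern rules that must converge for all features, and they can be avoided by restricting the features. Suppose that $\op{\pi}\set{F}\subseteq\set{F}$, as with separate value and centered advantage heads \citep{wang2016,pan2022}. Then $\op{\Pi}$ commutes with $\op{\pi}$, and $\op{\Pi}\op{L}$ is block triangular on $\op{C}\set{F}\oplus\op{\pi}\set{F}$. Its diagonal blocks are $\alpha\op{I}$ and $\op{\pi}\op{\Pi}h(\op{P^\pi})$, so its spectral radius is at most $\max\{\alpha,h(1)\}<1$. Also, Theorem~\ref{thm:noise} limits only the noise reduction due to gap-increasing. A learning rate or a larger batch reduces noise further at its usual cost.
\end{remark}

\section{RELATED RESEARCH}
The closest work is \citet{kozuno2019grape}, from which we take the algorithm, its fixed point and the calculation of noise-tolerance. It builds on advantage learning \citep{baird1999,bellemare2016} and dynamic policy programming \citep{azar2012}. Further analyses of such operators include \citet{kozuno2019cvi}, \citet{vieillard2020} and \citet{zhang2022}, the last of which shows that large gaps can slow convergence. These analyses are tabular or bound performance in terms of given update errors. We know of no earlier lower bound on the lookahead or variance needed to make a gap-increasing target stable.

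For $\alpha=0$, the stability in Theorem~\ref{thm:rate} is the contraction argument of \citet{tsitsiklis1997}. Spectral conditions for stability on a given off-policy instance are studied by \citet{ghosh2020} and \citet{perdomo2022}. Here the data are on-policy, and we optimize the worst case over the choice of target.

\citet{daley2024recency} show that constant-coefficient linear targets with the correct fixed point are weighted sums of TD errors. Identity \eqref{eq:identity} below is a version of that fact for our rules. For mixtures, $\nu$ is the uncorrelated case of the variance model of \citet{daley2024averaging}, who compare returns with equal contraction moduli. \citet{rowland2020} prove a trade-off among contraction, bias and variance for general update rules, which arises from off-policy data.

Our analytic tools are classical. They are spectral factorization, Szeg\H{o}'s prediction formula and the Yule--Walker equations \citep{grenander1958}, together with Berger's power inequality \citep{pearcy1966}.

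\section{CONCLUSION}
We determined how far the gap enlargement and noise-tolerance of GRAPE extend to arbitrary linear features. At long horizons, $n$ steps of lookahead support a gap factor of $n+1$, and gap-increasing reduces the variance from reward noise by a factor of at most $9\uppi^2/8$. Explicit averages of multi-step returns match both limits. We have not treated targets that are nonlinear in the current estimate, and we leave stability exactly at the thresholds undecided.

\appendix

\section{Tools Used in Proofs}\label{app:tools}
We identify a sequence $b$ with the series $b(z)=\sum_jb_jz^j$. For real $b$, the Fourier coefficients of $|b|^2$ are $R_{|t|}(b)$, $t\in\mathbb{Z}$. We use the following standard facts.
\begin{itemize}
\item[(F1)] (Fej\'er--Riesz.) A strictly positive trigonometric polynomial $q$ equals $|g|^2$ on the unit circle for a polynomial $g$ with no zeros in the closed unit disk. If $q$ is even, $g$ can be taken real. Any polynomial $g$ without zeros in the closed disk satisfies $\oint\log|g|^2=\log|g_0|^2$.
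\item[(F2)] If $S$ is continuous, even and strictly positive on the circle, there is a sequence of real polynomials $b$ along which $|b|^2\to S$ uniformly and $b_0^2\to\exp\oint\log S$. This follows from (F1) and the Weierstrass theorem.
\item[(F3)] (Power inequality.) If an operator $\op{B}$ on a complex Hilbert space satisfies $|\langle f,\op{B}f\rangle|\le\rho\|f\|^2$ for all $f$, then $\|\op{B}^K\|\le2\rho^K$ for all $K$.
\end{itemize}

All lower bounds use the following \emph{register instance}, defined for integers $n,p\ge1$ and a nonzero $b\in\R^{p+1}$. Let $\set{X}=\mathbb{Z}_{n+1}\times\{\pm1\}^p$ and $\set{A}=\{\pm1\}$. Action $a$ moves the state $(i,\xi_1,\ldots,\xi_p)$ to $(i+1,a,\xi_1,\ldots,\xi_{p-1})$. The policy and $d$ are uniform, and $\set{F}$ is spanned by
\[
\phi(x,a):=b_0a+\sum_{j=1}^pb_j\xi_j .
\]
Along the stationary trajectory, $\phi(x_t,a_t)=\sum_jb_ja_{t-j}$, and the actions are independent uniform signs. Hence
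\begin{equation}\label{eq:register}
\langle\phi,(\op{P^\pi})^t\phi\rangle=R_t(b),\qquad\langle\phi,\op{C}\phi\rangle=b_0^2 .
\end{equation}
The counter $i$ ensures that $x_0,\ldots,x_n$ are distinct.

\section{Proof of Lemma~\ref{lem:prediction} and Theorem~\ref{thm:rate}}
\begin{proof}[Proof of Lemma~\ref{lem:prediction}]
Truncations of $q$ converge uniformly, and both sides converge along them. We may therefore assume that $q$ is a trigonometric polynomial, and write $q=|g|^2$ as in (F1).

Extend the stationary trajectory to negative times and put $Z_t:=\Psi(x_t,a_t)$. The left side of the claim is obtained from $q=\sum_{j,l}g_j\overline{g_l}e^{i(j-l)\theta}$ by replacing each $e^{ik\theta}$ with $\E[\overline{Z_0}Z_k]$. It thus equals $\E|\sum_l\overline{g_l}Z_{-l}|^2$.

Condition on $x_0$ and all earlier states and actions. Only the term $\overline{g_0}Z_0$ remains random, and the expectation of its conditional variance is $|g_0|^2\|\op{C}\Psi\|^2$. This is a lower bound on the second moment, and $|g_0|^2=\exp\oint\log q$.
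\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
On the unit circle, $|h|\le h(1)<1$. Hence $M$ is well defined, continuous, strictly increasing and unbounded.

\emph{Upper bound.} Let $\rho>\rho^*$ and let $\omega$ be a complex number with $|\omega|=1$. Since $h$ has nonnegative coefficients, all integrals $\oint h^j\overline{h}^{\,l}$ are nonnegative. Therefore
\[
\oint(\re\omega h)^k=2^{-k}\sum_{j=0}^k\binom kj\omega^{2j-k}\oint h^j\overline{h}^{\,k-j}\le\oint(\re h)^k .
\]
The expansion $\log(\rho-y)=\log\rho-\sum_{k\ge1}y^k/(k\rho^k)$ now gives
\[
\exp\oint\log(\rho-\re\omega h)\ge M(\rho)>\alpha .
\]
Lemma~\ref{lem:prediction} with $q=\rho-\re\omega h$ yields
\[
\rho\|\Psi\|^2-\re\omega\langle\Psi,h(\op{P^\pi})\Psi\rangle\ge\alpha\|\op{C}\Psi\|^2\ge\re\omega\langle\Psi,\alpha\op{C}\Psi\rangle .
\]
As $\omega$ and $\rho>\rho^*$ were arbitrary, $|\langle\Psi,\op{L}\Psi\rangle|\le\rho^*\|\Psi\|^2$. On the complexification of $\set{F}$ we have $\langle\Psi,\op{\Pi}\op{L}\Psi\rangle=\langle\Psi,\op{L}\Psi\rangle$. Thus (F3) gives the bound on powers, and the spectral radius is at most $\rho^*$.

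\emph{Lower bound.} A constant feature has eigenvalue $h(1)$, which settles the case $\rho^*=h(1)$. Otherwise take $h(1)<\rho<\rho^*$, so that $M(\rho)<\alpha$, and put $q:=\rho-\re h$. By \eqref{eq:register}, the register instance satisfies
\[
\rho\|\phi\|^2-\langle\phi,\op{L}\phi\rangle=\oint q|b|^2-\alpha b_0^2 .
\]
Apply (F2) with $S=1/q$. The right side tends to $1-\alpha/M(\rho)<0$. For some $b$, the eigenvalue $\langle\phi,\op{L}\phi\rangle/\|\phi\|^2$ therefore exceeds $\rho$. This proves the formula for the supremum. By the properties of $M$, we have $\rho^*<1$ if $\alpha<M(1)$ and $\rho^*>1$ if $\alpha>M(1)$.

\emph{Closed forms.} By (F1), $\exp\oint\log(A-B\cos k\theta)=(A+\sqrt{A^2-B^2})/2$ whenever $A>|B|$ and $k\ge1$. For GRAPE, $1-h(z)=(1-\gamma z)/(1-\gamma\lambda z)$, so
\[
1-\re h=\frac{1+\gamma^2\lambda-\gamma(1+\lambda)\cos\theta}{|1-\gamma\lambda z|^2}.
\]
The logarithm of the denominator integrates to zero, and \eqref{eq:grape threshold} follows. The formulas quoted after the theorem follow in the same way from $h(z)=\gamma^nz^n$.
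\end{proof}

\section{Proof of Lemma~\ref{lem:reduction}}
First let $n$ be finite. On any instance with $\set{F}$ spanned by a real function $\phi$, the linear part of the iteration is multiplication by
\[
\mu:=\E[\phi(x_0,a_0)\ell_\tau(\phi)]/\|\phi\|^2 .
\]
This number does not depend on the rewards. To compute it, choose the deterministic reward
\[
r_\phi:=\phi-\gamma\op{P^\pi}\phi-\alpha\op{C}\phi .
\]
Since $\op{P^\pi}\op{C}=0$, this reward has $Q^\pi=\phi-\alpha\op{C}\phi$. Hence $V^\pi=\op{\pi}\phi$, $A^\pi=(1-\alpha)\op{C}\phi$, and $\Psi^\star=\phi$. Taking the inner product of $\op{Y}\phi=\phi$ with $\phi$ gives
\begin{equation}\label{eq:identity}
(1-\mu)\|\phi\|^2=\sum_{t<n}\E\big[m_t(\tau)\,\phi(x_0,a_0)\,r_\phi(x_t,a_t)\big].
\end{equation}
For a stable rule the left side is positive.

Next we remove the dependence on $\tau$. A \emph{relabeling} $\sigma$ is a bijection of $\set{X}\times\set{A}$ that permutes the states and, separately at each state, may exchange the two actions. Transporting the register instance and its feature by $\sigma$ gives an instance with the same $\set{X}$, $\set{A}$ and $\pi$. The rule therefore uses the same functions $m_t$ on it. In terms of the original trajectory, \eqref{eq:identity} for this instance gives
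\[
0<\sum_{t<n}\E\big[m_t(\sigma\tau)\,\phi(x_0,a_0)\,r_\phi(x_t,a_t)\big].
\]

Relabelings form a group that acts transitively on the sequences in $(\set{X}\times\set{A})^{n+1}$ with distinct states, and $\tau$ is always such a sequence. Thus the average $\bar m_t$ of $m_t(\sigma\tau)$ over $\sigma$ depends on neither $\tau$ nor $b$. By \eqref{eq:register} and $\op{P^\pi}\op{C}=0$,
\[
\E[\phi(x_0,a_0)r_\phi(x_t,a_t)]=\langle\phi,(\op{P^\pi})^tr_\phi\rangle=D_t(b)-\alpha b_0^2\,1_{t=0}.
\]
Averaging over $\sigma$ proves \eqref{eq:necessary}. For $b=(1,0,\ldots,0)$ it reads $\alpha\bar m_0<\bar m_0$, so $\bar m_0>0$. If the rule is undamped, then $\bar m_0=1$. By Jensen's inequality, $\sum_t\bar m_t^2$ is at most the average over $\sigma$ of $\E\sum_tm_t(\sigma\tau)^2$, which is at most $\nu$.

For a mixture with infinite support, the $m_t$ are summable constants. Identity \eqref{eq:identity} on a register instance with any counter length then gives the claim with $\bar m_t=m_t$. \qed

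\section{Proof of Theorem~\ref{thm:depth}}
\paragraph{The minimizer.}
We have $N_{ij}=v_iv_j(1-\gamma^{2\min\{i,j\}})$, so $N$ has positive entries. It is positive semidefinite because
\[
1-\gamma^{2\min\{i,j\}}=\sum_{l=1}^n(\gamma^{2l-2}-\gamma^{2l})1_{l\le i}1_{l\le j}.
\]
Its top eigenvector is positive by Perron's theorem, and hence is not orthogonal to $v$. The objective in \eqref{eq:kappa} therefore tends to infinity at both ends of the interval and has an interior minimizer $s$.

Let $u:=(I-sN)^{-1}v$. The Neumann series shows that $u_i\ge v_i$. The first-order condition is $u^\top Nu=1/s^2$. With $|u|$ the Euclidean norm, it gives
\[
v^\top u=|u|^2-1/s,\qquad\kappa_n=1+|u|^2 .
\]
Put $\alpha_n:=1-1/\kappa_n$, $g_0:=1$, and $g_j:=-u_j/|u|^2$ for $1\le j\le n$. Then
\begin{equation}\label{eq:g}
R_0(g)=1+|u|^{-2}=1/\alpha_n,\qquad\sum_{j\ge1}|g_j|\le v^\top u/|u|^2<1 .
\end{equation}
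In particular, $g(z)$ has no zeros in the closed unit disk.

Let $\Gamma_{ij}:=\gamma^{-|i-j|}$ for $0\le i,j\le n$. With the conventions $v_0=u_0=1$ and $N_{0j}=N_{j0}=0$, we have $\Gamma_{ij}=v_iv_j-N_{ij}$ and $\sum_{j=0}^nv_jg_j=1/(s|u|^2)$. Hence
\[
s(\Gamma g)_i=\big(v_i+s(Nu)_i\big)/|u|^2=u_i/|u|^2\qquad(0\le i\le n).
\]
Here $|u|^2$ still means $\sum_{i=1}^nu_i^2$. It follows that
\begin{equation}\label{eq:duality}
g^\top\Gamma g=0,\qquad\alpha_n(I+s\Gamma)g=(1,0,\ldots,0)^\top .
\end{equation}
The first identity will give the optimal mixture, and the second the hard instance.

\paragraph{The optimal mixture.}
Define $w_k:=-2\alpha_n\gamma^{-k}R_k(g)$ for $1\le k\le n$. Since $0=g^\top\Gamma g=R_0(g)+2\sum_{k\ge1}\gamma^{-k}R_k(g)$, these weights sum to one.

To see that they are positive, write
\[
\gamma^ju_j=1+y_j,\qquad y_j:=s\sum_{i=1}^nv_iu_i\big(1-\gamma^{2\min\{i,j\}}\big).
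\]
Each summand is nonnegative and subadditive in $j$. Thus $1+y_{j+k}\le(1+y_j)(1+y_k)$, that is, $u_{j+k}\le u_ju_k$ for $j+k\le n$. Consequently,
\[
-R_k(g)=\frac{u_k}{|u|^2}-\sum_{j=1}^{n-k}\frac{u_ju_{j+k}}{|u|^4}\ge\frac{u_k}{|u|^2}\Big(1-\sum_{j=1}^{n-k}\frac{u_j^2}{|u|^2}\Big)>0 .
\]
So $w$ is a mixture. It satisfies $1-\re h=\alpha_n|g|^2$, and (F1) gives $M(1)=\alpha_n$. By Theorem~\ref{thm:rate}, it is stable whenever $\kappa<\kappa_n$.

\paragraph{The hard instance.}
Let $b(z):=1/g(z)$. Its coefficients are real and summable, and $b_0=1$. Since $g|b|^2=\overline b$ on the circle, comparing Fourier coefficients gives
\[
R_t(b)=1_{t=0}-\sum_{j=1}^ng_jR_{|t-j|}(b)\qquad(0\le t\le n).
\]
By \eqref{eq:g}, the right side is a contraction of $(R_0,\ldots,R_n)$ in the maximum norm, so this system has only one solution. By \eqref{eq:duality}, $R_t=\alpha_n(1_{t=0}+s\gamma^{-t})$ is a solution. Therefore
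\[
D_0(b)=\alpha_n,\qquad D_1(b)=\cdots=D_{n-1}(b)=0 .
\]
In words, every TD error that the rule can see after the first is uncorrelated with the feature.

It remains to make $b$ finite while keeping these zeros exact. Truncate $b$ far out, and let $e_t$ be the old value of $R_t$ minus the new one. The numbers $e_0,\ldots,e_n$ can be made arbitrarily small. For each $t=1,\ldots,n$ in turn, append $n$ zeros and then the block
\[
\big(\sqrt{|e_t|},\,0,\ldots,0,\,\operatorname{sign}(e_t)\sqrt{|e_t|}\big)
\]
of length $t+1$. This adds $e_t$ to $R_t$ and $2|e_t|$ to $R_0$, and it changes no other lag up to $n$.

The resulting finite sequence $b'$ has $b_0'=1$ and $D_1(b')=\cdots=D_{n-1}(b')=0$, and $D_0(b')$ is arbitrarily close to $\alpha_n$. For any stable rule of depth $n$, Lemma~\ref{lem:reduction} gives $\alpha<D_0(b')$. Hence $\alpha\le\alpha_n$, that is, $\kappa\le\kappa_n$.

\paragraph{Estimates.}
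The lower estimate follows from $|u|^2\ge|v|^2=S_n$. Let $T:=\operatorname{tr}N=S_n-n$, so that $\|N\|_2\le T$. For $0<s'<1/T$, the objective in \eqref{eq:kappa} at $s'$ is at most $1/s'+S_n/(1-s'T)$. Choosing $s'=1/(T+\sqrt{S_nT})$ gives the upper estimate.

As $\gamma\to1$, the two estimates give $|u|^2\to n$. Since $u_i\ge1$, each $u_i$ tends to $1$. Hence
\[
w_k\to\frac{2n}{n+1}\Big(\frac1n-\frac{n-k}{n^2}\Big)=\frac{2k}{n(n+1)}.
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:noise}}
An undamped rule has $\nu\ge1$. In the lower bounds we may assume that $\nu<\infty$ and $\alpha>0$, since otherwise $\set{N}\ge1$.

\subsection{The Second Term of the Lower Bound}
Lemma~\ref{lem:reduction} and the Cauchy--Schwarz inequality give
\[
\alpha b_0^2\le D_0(b)+\sqrt{\nu-1}\Big(\sum_{t\ge1}D_t(b)^2\Big)^{1/2}
\]
for all finite $b$, and by continuity for all summable $b$.

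Put $c:=\sqrt{1-1/\nu}$, and suppose first that $c<\gamma$. Take $b_0=1$ and $b_j=\beta c^{j-1}$ for $j\ge1$, where $\beta:=(\gamma-c)/2$. Then $R_0=1+\nu\beta^2$, $R_1\ge\beta$, and $R_t=R_1c^{t-1}$ for $t\ge1$. The inequality becomes
\[
\alpha\le R_0-\gamma R_1+\nu c(1-\gamma c)R_1=R_0-\nu(\gamma-c)R_1\le1-\nu(\gamma-c)^2/4 .
\]
Therefore
\[
\frac1\nu-(1-\gamma^2)=\gamma^2-c^2\le4\sqrt{\frac{1-\alpha}{\nu}}\le\frac1{2\nu}+8(1-\alpha).
\]
This also holds trivially if $c\ge\gamma$. Hence $1/\nu\le(1-\alpha)(16+4\zeta)$, and $\set{N}\ge1/(32+8\zeta)$.

\subsection{An Extremal Function}
For $\theta\in[0,2\uppi]$ and $\epsilon>0$, let
\[
\chi:=|1-e^{i\theta}|=2\sin(\theta/2),\qquad W:=\sqrt{\chi^2+4\epsilon^2},\qquad q_\epsilon:=\frac{2\chi}{\chi+W}\in[0,1).
\]
This function solves
\begin{equation}\label{eq:quadratic}
\epsilon^2q_\epsilon^2=\chi^2(1-q_\epsilon).
\end{equation}
Put $I_\epsilon:=-\oint\log q_\epsilon$ and $J_\epsilon:=\oint(1-q_\epsilon)$. For $\chi>0$, the functions $-\log q_\epsilon$ and $\epsilon^2(1-q_\epsilon)$ vanish at $\epsilon=0$. Their derivatives in $\epsilon$ are $(1-\chi/W)/\epsilon$ and $2\epsilon(1-\chi/W)$, respectively. The substitution $x=\cos(\theta/2)$ gives
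\[
\oint\Big(1-\frac\chi W\Big)=1-\frac2\uppi\int_0^1\frac{dx}{\sqrt{1+\epsilon^2-x^2}}=\frac2\uppi\arctan\epsilon .
\]
By Tonelli's theorem and $x-x^3/3\le\arctan x\le x$,
\begin{equation}\label{eq:integrals}
I_\epsilon=\frac2\uppi\int_0^\epsilon\frac{\arctan x}{x}\,dx\ge\frac2\uppi\Big(\epsilon-\frac{\epsilon^3}9\Big),\qquad
J_\epsilon=\frac4{\uppi\epsilon^2}\int_0^\epsilon x\arctan x\,dx\le\frac{4\epsilon}{3\uppi}.
\end{equation}
Both bounds are equalities up to $O(\epsilon^3)$ as $\epsilon\to0$.

\subsection{The First Term of the Lower Bound}
For a real polynomial $b$, let $U:=|b|^2-1$, with Fourier coefficients $\hat U_t=\hat U_{-t}$. For $t\ge0$,
\[
D_t(b)=1_{t=0}+(\hat U_t-\hat U_{t+1})+(1-\gamma)\hat U_{t+1}.
\]
By Parseval's identity and symmetry,
\[
\sum_{t\ge0}(\hat U_t-\hat U_{t+1})^2=\frac12\oint\chi^2U^2,\qquad\sum_{t\ge0}\hat U_{t+1}^2\le\frac12\oint U^2 .
\]
Apply Lemma~\ref{lem:reduction} and the Cauchy--Schwarz inequality, and then pass to the limit in (F2). For every continuous even $U\ge0$ on the circle, we obtain
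\begin{equation}\label{eq:dual}
\alpha\exp\oint\log(1+U)\le1+\Big(\frac\nu2\oint\chi^2U^2\Big)^{1/2}+(1-\gamma)\Big(\frac\nu2\oint U^2\Big)^{1/2}.
\end{equation}

Let $U_\epsilon:=1/q_\epsilon-1$, and take $U:=\min\{U_\epsilon,B\}$ for a constant $B>0$. By \eqref{eq:quadratic}, $\chi^2U_\epsilon^2=\epsilon^2(1-q_\epsilon)$, and in particular $U_\epsilon\le\epsilon/\chi$. Since $\chi\ge2\theta/\uppi$ on $[0,\uppi]$, every nonincreasing $F\ge0$ satisfies $\oint F(\chi)\le\frac12\int_0^\infty F(x)\,dx$. Hence
\begin{gather*}
\oint\chi^2U^2\le\epsilon^2J_\epsilon,\qquad\oint U^2\le\oint\min\{\epsilon/\chi,B\}^2\le\epsilon B,\\
I_\epsilon-\oint\log(1+U)=\oint\log\frac{1+U_\epsilon}{1+U}\le\oint\log_+\frac{\epsilon}{B\chi}\le\frac\epsilon{2B}.
\end{gather*}

Now choose
\[
\epsilon:=\frac8{3\uppi\nu},\qquad B:=\big((1-\gamma)\nu\big)^{-2/3},\qquad y:=\frac{4\epsilon}{3\uppi}=\frac{32}{9\uppi^2\nu}<0.361 .
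\]
By \eqref{eq:integrals}, $(\nu\epsilon^2J_\epsilon/2)^{1/2}\le y$. Taking logarithms in \eqref{eq:dual} gives $-\log\alpha\ge I_\epsilon-\log(1+y)-E$, where
\[
E:=(1-\gamma)\sqrt{\frac{\nu\epsilon B}2}+\frac\epsilon{2B}=\Big(\sqrt{\frac4{3\uppi}}+\frac4{3\uppi}\Big)\frac1{\nu B}\le\frac{1.08}{\nu B}.
\]
By \eqref{eq:integrals} and $\log(1+y)\le y-y^2/2+y^3/3$,
\[
I_\epsilon-\log(1+y)\ge\frac y2+\frac{y^2}2-\Big(\frac{3\uppi^2}{32}+\frac13\Big)y^3\ge\frac y2+0.04y^2\ge2\artanh\frac y4 ,
\]
where the last two steps use $y<0.361$.

We have $(1-\alpha)/(1+\alpha)=\tanh(-\frac12\log\alpha)$, and $\tanh$ is increasing and $1$-Lipschitz. With $c_*:=8/(9\uppi^2)$, it follows that
\[
\set{N}\ge\nu\Big(\frac y4-\frac E2\Big)\ge c_*-0.54\big((1-\gamma)\nu\big)^{2/3}.
\]
If $\set{N}\ge c_*$, there is nothing to prove. Otherwise $(1-\gamma)\nu=\zeta(1+\alpha)\set{N}<2c_*\zeta$. Since $0.54(2c_*)^{2/3}<0.173<2c_*$, we conclude that $\set{N}\ge c_*(1-2\zeta^{2/3})$.

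\subsection{The Matching Mixtures}
By \eqref{eq:quadratic}, $\chi=\epsilon q_\epsilon/\sqrt{1-q_\epsilon}$ is an increasing convex function of $q_\epsilon$. Thus $q_\epsilon$ is an increasing concave function of $\chi$, and so it is a smooth concave function of $\theta\in[0,2\uppi]$. Integrating by parts twice gives
\[
\oint q_\epsilon\cos k\theta=k^{-2}\oint q_\epsilon''\,(1-\cos k\theta)\le0\qquad(k\ge1).
\]
These coefficients are asymptotic to a negative constant times $k^{-2}$, so the Fourier series converges absolutely. We may therefore write
\[
\tilde q:=\frac{q_\epsilon}{1-J_\epsilon}=1-\sum_{k\ge1}w_k\cos k\theta,\qquad w_k\ge0 .
\]
Since $\tilde q(0)=0$, the sequence $w$ is a mixture, and its tail $\sum_{k>t}w_k$ decays like $1/t$.

For any $\gamma$, the function $1-\re h$ is the convolution of $\tilde q$ with the Poisson kernel of radius $\gamma$. Jensen's inequality and \eqref{eq:integrals} give
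\begin{equation}\label{eq:threshold of optimal}
M(1)\ge\exp\oint\log\tilde q=\frac{e^{-I_\epsilon}}{1-J_\epsilon}=1-\frac{2\epsilon}{3\uppi}+O(\epsilon^2).
\end{equation}

To bound $\nu$, note that the functions $\sqrt2\sin((t+\frac12)\theta)$, $t\ge0$, are orthonormal with respect to $\oint$. The identity $\sin((t+\frac12)\theta)/\chi=\frac12+\sum_{k=1}^t\cos k\theta$ gives
\[
\oint\frac{\tilde q}\chi\sin\big((t+\tfrac12)\theta\big)=\frac12\sum_{k>t}w_k .
\]
By Bessel's inequality and \eqref{eq:quadratic},
\begin{equation}\label{eq:variance of optimal}
\nu\le\sum_{t\ge0}\Big(\sum_{k>t}w_k\Big)^2\le2\oint\frac{\tilde q^2}{\chi^2}=\frac{2J_\epsilon}{\epsilon^2(1-J_\epsilon)^2}=\frac8{3\uppi\epsilon}\big(1+O(\epsilon)\big).
\end{equation}

Neither bound depends on $\gamma$. Take $\epsilon:=\frac{3\uppi}2(1-\alpha)(1-\sqrt{1-\alpha})$. For $\alpha$ close to $1$, \eqref{eq:threshold of optimal} gives $M(1)>\alpha$, so the mixture is stable for every $\gamma$ by Theorem~\ref{thm:rate}. Finally, \eqref{eq:variance of optimal} gives $\set{N}\le8/(9\uppi^2)+o(1)$. \qed

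\end{document}
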